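\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{convention}{Convention}

\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Del}{\operatorname{Del}}
\newcommand{\Dup}{\operatorname{Dup}}
\newcommand{\Geo}{\operatorname{Geo}}
\newcommand{\Run}{\operatorname{Run}}
\newcommand{\BSC}{\operatorname{BSC}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gerep}{\succeq_{\mathrm{rep}}}
\newcommand{\gedeg}{\succeq_{\mathrm{deg}}}
\newcommand{\geln}{\succeq_{\mathrm{ln}}}

\begin{document}

\title{Ordering Repetition Channels: When Channel Composition Suffices and What Lies Beyond It}
\author{Claude}
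\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two repetition channels can be compared by turning one into the other
with a further repetition stage. We ask whether an arbitrary processing
of the received word can do more. We prove that every repetition channel
degraded from a given one is obtained by a repetition stage if and only
if the generating function of the given repetition law is injective in
the open unit disk. For the Poisson-repetition channel with mean
$\lambda$, this happens exactly when $\lambda\leq\pi$. Under the same
injectivity condition we characterize the less noisy order: it comes
from repetition stages whose weights may be negative, subject to one
quadratic inequality. It follows that, among the channels satisfying
this condition, only binomial and Poisson channels can be less noisy than
a Poisson channel. Signed stages also give capacity inequalities where
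no degradation exists, for example between duplication and geometric
repetition channels. Finally, when both channels are followed by the
same binary symmetric channel with crossover probability in $(0,1/2)$,
we determine exactly when binomial repetition is less noisy than Poisson
repetition.
\end{abstract}

\begin{IEEEkeywords}
Repetition channels, synchronization errors, degradation, less noisy
order, univalent functions.
\end{IEEEkeywords}

\section{Introduction}

A repetition channel replaces every transmitted bit by a random number
of copies and does not mark where one group of copies ends. The deletion
channel, the Poisson-repetition channel and the sticky channels are all
of this form. Following Dobrushin \cite{dobrushin}, the capacity of the
channel with repetition law $Q$ is studied through the limit
\begin{align}\label{eq:capacity}
C(Q)=\lim_{n\to\infty}\frac1n\max_{P_{X^n}}I(X^n;Y).
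\end{align}
Sticky channels, which never delete, act independently on the runs of the
input. This has led to tight bounds \cite{sticky,sharp} and to some exact
values \cite{kovacevic}. With deletions the problem is much harder, and
the sharpest estimates rely on extensive computation
\cite{papailiopoulos}. We refer to \cite{overview} for a survey.

Since \eqref{eq:capacity} is hard to evaluate, inequalities that move a
bound from one channel to another are valuable. Mitzenmacher and Drinea
\cite{md} obtained such an inequality by placing a Poisson repetition
stage in front of a deletion channel, and Rubinstein and Con \cite{rc}
improved the resulting constant. Aghajan and Duman \cite{ad} recently
turned this idea into a general method, with repetition stages on either
side of the channel. Their central comparison is
\begin{align}\label{eq:AD}
C(\Bin(m,p))\geq C(\Pois(\lambda))
\quad\text{if }p\geq1-e^{-\lambda/m}.
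\end{align}
It holds because a repetition stage applied to the binomial output
produces exactly the Poisson output. They also point out that a stage
after the channel no longer works when the output is corrupted by
substitutions.

A repetition stage is a very restricted operation. It treats all received
symbols independently, whereas a receiver may examine the whole word and
knows the blocklength. Moreover, one channel can be more informative than
another without being able to simulate it. This raises the question
studied here: \emph{when one repetition channel dominates another, must
a repetition stage be the reason?}

We consider two standard meanings of domination, degradation
\cite{blackwell} and the less noisy order of K\"orner and Marton
\cite{km}. For memoryless channels, the latter was characterized by van
Dijk \cite{vandijk} and by Makur and Polyanskiy \cite{mp}. For additive
noise, the analogue of our question has a classical answer: degradation
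amounts to adding further independent noise (see \cite{torgersen}). We
are not aware of an earlier treatment for repetition channels.

Our first main result answers the question for degradation. A repetition
stage is always the reason if and only if the probability generating
function (PGF) of the dominating law is injective in the open unit disk
of the complex plane. For $\Pois(\lambda)$ the answer is therefore yes if
$\lambda\leq\pi$ and no if $\lambda>\pi$.

Our second main result concerns the less noisy order. For a PGF that is
injective in the disk, this order is given exactly by \emph{signed}
repetition stages that satisfy a quadratic inequality for a single
transmitted symbol. Necessity gives a converse to the comparison behind
\eqref{eq:AD}: within this class, no law other than a binomial or Poisson
law is less noisy than a Poisson law. Sufficiency needs no injectivity
and gives capacity inequalities between channels that are not related by
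degradation.

The less noisy order also removes the obstacle caused by substitutions.
We prove the counterpart of \eqref{eq:AD} for channels followed by a
binary symmetric channel (BSC), under a condition that is exact for this
order. We also show how to exchange substitutions for deletions. Earlier
bounds for this setting subtract a noise penalty from a noiseless rate
\cite{rd,ad}. The exchange extends the bound of \cite{ad} that is valid
for all deletion probabilities, which is trivial from crossover
probability $0.026$ on, to every crossover probability below $1/2$.

Section~\ref{sec:main} states the results for repetition channels, and
Section~\ref{sec:bsc} states those with substitutions. Their proofs
occupy Sections~\ref{sec:proofs} and~\ref{sec:proofsbsc}.
Section~\ref{sec:conclusion} lists what remains open.

\section{Repetition Channels}\label{sec:main}

We first fix the model and the orders to be compared.

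\begin{definition}[$Q$-Repetition Channel]
A repetition law is a distribution $Q$ on $\mathbb Z_{\geq0}$ with
$Q(0)<1$. On input $x\in\{0,1\}^n$, the $Q$-repetition channel outputs
the concatenation $x_1^{N_1}\cdots x_n^{N_n}$, where the numbers of
copies $N_i$ are independent with law $Q$.
\end{definition}

\begin{convention}
We identify a law with its channel and write $\Del(d)=\Ber(1-d)$. The
PGFs of $Q$ and $Q'$ are always denoted by $G$ and $H$. We write
$S_n\sim Q^{*n}$ and $S'_n\sim Q'^{*n}$ for sums of $n$ independent
variables with these laws. Capacity means the limit
\eqref{eq:capacity}, in bits.
\end{convention}

\begin{definition}[Orders]
Let $W$ and $W'$ be channels on countable alphabets, with common input
$X$ and outputs $Y$ and $Z$. We write $W\gedeg W'$ if $W'=WK$ for a
stochastic matrix $K$. We write $W\geln W'$, and call $W$ less noisy than
$W'$, if
\begin{align*}
I(U;Y)\geq I(U;Z)
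\end{align*}
whenever $U\to X\to(Y,Z)$ is a Markov chain and $(U,X)$ takes finitely
many values. For channels acting on words, the relation is required at
every blocklength, and $K$ may depend on the blocklength. Finally, we
write $Q\gerep Q'$ if $H=G\circ R$ for some PGF $R$.
\end{definition}

The last relation says that $Q$ followed by a repetition stage is $Q'$.
Clearly,
\begin{align*}
Q\gerep Q'\ \Rightarrow\ Q\gedeg Q'\ \Rightarrow\ Q\geln Q'.
\end{align*}
Taking $U=X$ shows that each relation implies $I(X;Y)\geq I(X;Z)$ for all
inputs, and hence $C(Q)\geq C(Q')$.

Although deletions merge runs, both $\gedeg$ and $\geln$ can be decided
on one run. Let $\Run(Q)$ be the channel with input
$n\in\mathbb Z_{\geq0}$ and output $S_n$.

\begin{theorem}[Reduction to One Run]\label{thm:run}
For all repetition laws, $Q\gedeg Q'$ if and only if
$\Run(Q)\gedeg\Run(Q')$. Likewise, $Q\geln Q'$ if and only if
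$\Run(Q)\geln\Run(Q')$.
\end{theorem}

\subsection{Arbitrary Processing after the Channel}

The following quantity governs our results.

\begin{definition}[Radius of Univalence]
Let $\varrho=\varrho(Q)$ be the largest number in $[0,1]$ such that $G$
is injective on $\{z\in\mathbb C:|z|<\varrho\}$, and let $G^{-1}$ be the
inverse of this restriction. We call $Q$ univalent if $\varrho=1$.
\end{definition}

Note that $\varrho>0$ exactly when $G'(0)=Q(1)>0$.

\begin{theorem}[Degradation]\label{thm:deg}
Let $Q$ be a repetition law.
\begin{enumerate}
\item[(a)] If $Q\gedeg Q'$ and $Q'(0)<G(\varrho)$, then $Q\gerep Q'$.
Near the origin, the PGF of the stage is $G^{-1}\circ H$.
\item[(b)] If $G(\varrho)<t<1$, there is a law $Q'$ with $Q'(0)=t$ for
which $Q\gedeg Q'$ holds and $Q\gerep Q'$ fails.
\end{enumerate}
In particular, $Q\gedeg Q'$ implies $Q\gerep Q'$ for all $Q'$ if and only
if $Q$ is univalent.
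\end{theorem}

The theorem also says how often a new degradation must delete: the
threshold for $Q'(0)$ is $G(\varrho)$. For the channels of \cite{ad} the
radius is explicit.

\begin{corollary}[Poisson and Binomial Thresholds]\label{cor:radii}
Every repetition channel degraded from $\Pois(\lambda)$ arises from a
repetition stage if and only if $\lambda\leq\pi$. For $\Bin(m,p)$ with
$m\geq2$, the corresponding condition is $p\leq(1-p)\sin(\pi/m)$.
\end{corollary}

The number $\pi$ appears because run lengths are integers. For
$Q=\Pois(\lambda)$, the statistic $e(k)=(\pi/\lambda)^k\sin(\pi k/2)$
satisfies
\begin{align*}
\E[e(S_n)]=e^{-\lambda n}\sin(\pi n)=0
\end{align*}
for every $n$. A receiver can thus alter its transition probabilities by
multiples of $e(k)$ without altering its output law. When $\lambda>\pi$,
this statistic decays geometrically, and it can be used to cancel a
negative weight without creating another one.

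\subsection{Signed Repetition after the Channel}

In the less noisy order, negative weights need not be cancelled. For a
real power series $R(z)=\sum_jr_jz^j$, let $T_R(k,j)$ be the coefficient
of $z^j$ in $R(z)^k$, and put $(T_Rg)(k)=\sum_jT_R(k,j)g(j)$.

\begin{definition}[Signed Repetition Stage]
The series $R$ is a signed stage from $Q$ to $Q'$ if every finitely
supported $g:\mathbb Z_{\geq0}\to\mathbb R$ satisfies
\begin{align}
\sum_kQ(k)\,(T_Rg)(k)&=\sum_jQ'(j)g(j),\label{eq:mean}\\
\sum_kQ(k)\,(T_Rg)(k)^2&\leq\sum_jQ'(j)g(j)^2.\label{eq:square}
\end{align}
\end{definition}

Condition \eqref{eq:mean} is the identity $H=G\circ R$, read
coefficientwise. When $R$ is a PGF, \eqref{eq:square} follows from
\eqref{eq:mean} by Jensen's inequality. In general it takes the place of
nonnegativity.

\begin{theorem}[Less Noisy Order]\label{thm:ln}
Let $Q$ be a repetition law.
\begin{enumerate}
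\item[(a)] If there is a signed stage from $Q$ to $Q'$, then
$Q\geln Q'$, and so $C(Q)\geq C(Q')$.
\item[(b)] If $Q\geln Q'$, then $Q(0)\leq Q'(0)$. If in addition
\begin{align}\label{eq:hyp}
Q'(0)<G(\varrho^2),
\end{align}
then the Taylor series of $G^{-1}\circ H$ at the origin is a signed stage
from $Q$ to $Q'$.
\item[(c)] $Q\geln Q'$ implies $Q\gerep Q'$ for all $Q'$ if and only if
$Q=\Del(d)$ for some $d\in[0,1)$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:hyp} is automatic in two cases: when $Q$ is
univalent, and when $Q(0)=Q'(0)$ and $Q(1)>0$. In both, parts (a) and (b)
give a complete test, with only one candidate series to examine.

\subsection{Binomial and Poisson Repetition}

One might expect \eqref{eq:AD} to reflect a general ordering in which
less variable repetition is more informative. The next result shows
that the underlying comparison is special to the binomial law.

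\begin{theorem}[Converse to the Binomial--Poisson Comparison]
\label{thm:poisson}
Suppose that $Q$ is univalent or, more generally, that
$e^{-\lambda}<G(\varrho^2)$. Then $Q\geln\Pois(\lambda)$ if and only if
$Q=\Bin(m,p)$ with $p\geq1-e^{-\lambda/m}$, or $Q=\Pois(\lambda')$ with
$\lambda'\geq\lambda$.
\end{theorem}

Between two binomial laws, the order is arithmetic.

\begin{corollary}\label{cor:binbin}
Suppose that $\Bin(m,p)$ is univalent. Then
$\Bin(m,p)\geln\Bin(m',p')$ if and only if $m$ divides $m'$ and
$(1-p)^m\leq(1-p')^{m'}$.
\end{corollary}

Theorem~\ref{thm:poisson} also limits the deletion bounds that such
comparisons can give. Let $Q$ be the law of a repetition stage followed
by $\Del(d)$, and let $\mu$ be its mean. When the stage has finite
variance, \cite[Lemma~1]{ad} states that
$C(\Del(d))/(1-d)\geq C(Q)/\mu$. To exploit a known bound on
$C(\Pois(\lambda))$, one therefore wants $Q\geln\Pois(\lambda)$ with
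$\mu$ as small as possible.

\begin{corollary}[Optimality of the Binomial Stage]\label{cor:staircase}
Let $0<\lambda\leq0.6$ and $0<d<1$. If $Q$ is a repetition stage followed
by $\Del(d)$, and $Q\geln\Pois(\lambda)$, then its mean satisfies
\begin{align*}
\mu\geq m^*\bigl(1-e^{-\lambda/m^*}\bigr),
\qquad m^*=\left\lceil\frac{\lambda}{-\ln d}\right\rceil.
\end{align*}
\end{corollary}

This is the value attained in \cite{ad}. The range includes the choice
$\lambda=0.19$ of \cite{rc}. For that choice, no other stage before the
channel and no processing after it can raise the piecewise constant
normalized bound of \cite{ad}.

\subsection{Duplication and Geometric Repetition}

We now apply Theorem~\ref{thm:ln}(a) to the two standard sticky channels
\cite{sticky,sharp}, each preceded by deletions. For $0\leq d<1$ and
$p,\theta\in(0,1)$, let $\Dup(d,p)$ and $\Geo(d,\theta)$ have the PGFs
\begin{align*}
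G(z)&=d+(1-d)\bigl[(1-p)z+pz^2\bigr],\\
H(z)&=d+(1-d)\frac{(1-\theta)z}{1-\theta z}.
\end{align*}

\begin{theorem}[Duplication--Geometric Comparison]\label{thm:dup}
The following statements hold for every $d\in[0,1)$.
\begin{enumerate}
\item[(a)] $\Dup(d,p)\gedeg\Geo(d,\theta)$ if and only if
$\theta\geq2p/(1+p^2)$.
\item[(b)] For $p\geq1/9$, $\Dup(d,p)\geln\Geo(d,\theta)$ if and only if
$\theta\geq16p^2/(1+p)^4$.
\item[(c)] For fixed $\kappa>0$ and all sufficiently small $p$, the
relation $\Dup(d,p)\geln\Geo(d,\kappa p)$ holds if $\kappa>1$ and fails
if $\kappa<1$.
\end{enumerate}
\end{theorem}

The threshold in (b) is strictly below the one in (a), because
$(1+p)^4-8p(1+p^2)=(1-p)^4$. For example,
\begin{align*}
C(\Dup(d,1/9))\geq C(\Geo(d,\theta))
\quad\text{for }\theta\geq0.1296,
\end{align*}
whereas a degradation exists only for $\theta\geq9/41\approx0.2195$. As
$p\to0$, the two thresholds differ by a factor of two.

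\section{Repetition Channels Concatenated with Binary Symmetric Channels}
\label{sec:bsc}

Let $Q+\BSC(\epsilon)$ denote the $Q$-repetition channel followed by
independent bit flips with probability $\epsilon$. As observed in
\cite{ad}, copying a received bit also copies its error, so a repetition
stage does not produce another channel of this form. The comparison
nevertheless survives in the less noisy order, at a price that can be
computed exactly. For $0<\epsilon<1/2$, put
\begin{align*}
\chi(\epsilon)=\frac{(1-2\epsilon)^2}{\epsilon(1-\epsilon)},
\end{align*}
which is the $\chi^2$-divergence between the two rows of the BSC.

\begin{theorem}[Repetition after Substitutions]\label{thm:bsc}
Let $H=G\circ R$ for a PGF $R$, and let $\epsilon,\epsilon'\in(0,1/2)$.
If
\begin{align}\label{eq:bsccond}
R\bigl(1+\chi(\epsilon')\bigr)\leq1+\chi(\epsilon),
\end{align}
then $Q+\BSC(\epsilon)\geln Q'+\BSC(\epsilon')$. The converse holds
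whenever $G(1+\chi(\epsilon))<\infty$.
\end{theorem}

Here a PGF is given the value $+\infty$ where its series diverges. The
first consequence is the noisy counterpart of \eqref{eq:AD}.

\begin{corollary}[Noisy Binomial--Poisson Comparison]\label{cor:noisybp}
Let $0<\epsilon<1/2$ and $\chi=\chi(\epsilon)$. Then
$\Bin(m,p)+\BSC(\epsilon)$ is less noisy than
$\Pois(\lambda)+\BSC(\epsilon)$ if and only if
\begin{align*}
p\geq\frac{e^{\chi\lambda/m}-1}{\chi}.
\end{align*}
The second channel is never a degraded version of the first.
\end{corollary}

Condition \eqref{eq:bsccond} also allows $\epsilon'<\epsilon$. Thus a
channel can be compared with one that has fewer substitutions and more
deletions.

\begin{corollary}[Exchanging Substitutions for Deletions]
\label{cor:exchange}
Let $0\leq d<1$ and $0<\epsilon'\leq\epsilon<1/2$, and define $d'$ by
$(1-d')\chi(\epsilon')=(1-d)\chi(\epsilon)$. Then
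\begin{align*}
C(\Del(d)+\BSC(\epsilon))\geq C(\Del(d')+\BSC(\epsilon')).
\end{align*}
\end{corollary}

To illustrate this, recall from \cite[Corollary~8]{ad} that
$C(\Del(d)+\BSC(\epsilon))\geq(1-d)b(\epsilon)$ for all $d$, where
\begin{align*}
b(\epsilon)=h_2(0.1177+0.7646\,\epsilon)-h_2(\epsilon)-0.4043
\end{align*}
and $h_2$ is the binary entropy function. Since $b(0.01)>0.0594$ and
$\chi(0.01)<97.02$, Corollary~\ref{cor:exchange} with $\epsilon'=0.01$
gives
\begin{align*}
C(\Del(d)+\BSC(\epsilon))\geq
\frac{(1-d)(1-2\epsilon)^2}{1640\,\epsilon(1-\epsilon)}
\end{align*}
for $0.01\leq\epsilon<1/2$. At $\epsilon=0.02$, the coefficient of $1-d$
exceeds $0.028$, while $b(\epsilon)<0.020$. At $\epsilon=0.026$, it
exceeds $0.021$, while $b(\epsilon)<0$.

\section{Proofs of the Repetition Channel Results}\label{sec:proofs}

\subsection{The Less Noisy Order and the Reduction to One Run}

For a finitely supported input law $\nu$ and a real vector $v$ vanishing
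outside its support, define
\begin{align*}
F_W(\nu,v)=\sum_{y:\,(\nu W)(y)>0}\frac{(vW)(y)^2}{(\nu W)(y)}.
\end{align*}
Let $\E_x$ denote expectation given the input $x$. For finite alphabets,
the equivalence of (i) and (ii) below is contained in
\cite{vandijk,mp}. Condition (iii) is a dual form, in the spirit of
comparing statistical experiments by their unbiased estimators
\cite{torgersen}.

\begin{lemma}\label{lem:variance}
For channels on countable alphabets, the following are equivalent.
\begin{enumerate}
\item[(i)] $W\geln W'$.
\item[(ii)] $F_W(\nu,v)\geq F_{W'}(\nu,v)$ for all $\nu$ and $v$.
\item[(iii)] For each finitely supported $g$ there is a function $f$ such
that, for all inputs $x$,
\begin{align*}
\E_xf(Y)=\E_xg(Z),\qquad \E_xf(Y)^2\leq\E_xg(Z)^2.
\end{align*}
\end{enumerate}
In (ii), it suffices to consider $v$ with zero sum.
\end{lemma}

\begin{proof}
Adding a multiple of $\nu$ to $v$ changes $F_W$ and $F_{W'}$ by the same
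amount, which gives the last assertion. Let $I_W(\nu)$ be the mutual
information in nats. Since
$I(U;Y)=I_W(P_X)-\E I_W(P_{X|U})$, condition (i) says that $I_W-I_{W'}$
is concave on every finite simplex. If $v$ has zero sum, then
$I_W(\nu+tv)$ is an affine function of $t$ minus
$D((\nu+tv)W\Vert\nu W)$. The ratio $vW/\nu W$ is bounded, so the second
derivative at $t=0$ is $-F_W(\nu,v)$. As $I_W$ is continuous on each
simplex, (i) and (ii) are equivalent.

If (iii) holds, the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_z(vW')(z)g(z)&=\sum_y(vW)(y)f(y)\\
&\leq F_W(\nu,v)^{1/2}\|g\|_{L^2(\nu W')}.
\end{align*}
Maximizing over $g$ yields (ii).

Now assume (ii), and fix $g$ and a finite input set $A$. Let $\mathcal U$
be the convex set of functions $f$ with $\E_xf(Y)^2<\infty$ and
$\E_xf(Y)=\E_xg(Z)$ for $x\in A$. Put
$c_x(f)=\E_xf(Y)^2-\E_xg(Z)^2$. If $\nu$ has support $A$, then by (ii)
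the functional
\begin{align*}
vW/\nu W\longmapsto\sum_{x\in A}v(x)\E_xg(Z)
\end{align*}
is well defined on a subspace of $L^2(\nu W)$ and has norm at most
$\|g\|_{L^2(\nu W')}$. Its Riesz representative is some $f\in\mathcal U$
with $\sum_x\nu(x)c_x(f)\leq0$.

The functions $c_x$ are bounded below. Hence, by approximation,
$\inf_{\mathcal U}\sum_x\nu(x)c_x\leq0$ for every law $\nu$ on $A$. They
are also convex, so the separating hyperplane theorem in $\mathbb R^A$
gives $\inf_{\mathcal U}\max_{x\in A}c_x\leq0$.

Exhaust the input alphabet by finite sets $A_i$, and choose corresponding
functions $f_i$ with $c_x(f_i)\leq1/i$ on $A_i$. The sequence $f_i(y)$ is
bounded for each reachable output $y$, so a subsequence converges
pointwise. Fatou's lemma preserves the second-moment inequalities, and
uniform integrability preserves the means. This proves (iii).
\end{proof}

We will use the known fact that $W\geln W'$ implies
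$W^{\otimes M}\geln W'^{\otimes M}$ (see \cite{pw}). To verify it,
replace one coordinate at a time, and apply the definition conditionally
on the outputs of the other coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:run}]
Suppose first that the run channels are ordered. Apply $Q$ only to the
ones of the input, and write the result as
\begin{align*}
0^{a_0}\,1\,0^{a_1}\,1\cdots1\,0^{a_M},\qquad a_i\geq0.
\end{align*}
Applying $Q$ to the zeros now amounts to passing the $a_i$ independently
through $\Run(Q)$. Using $\Run(Q')$ instead gives the mixed channel that
applies $Q$ to ones and $Q'$ to zeros. In both cases the output word
determines $M$ and all $M+1$ new gap lengths. Conditioning on $M$ shows
that $Q$ dominates the mixed channel in the order under consideration.
Next, apply $Q'$ to the zeros first and consider the gaps between the
resulting zeros. The same argument shows that the mixed channel dominates
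$Q'$.

For the converse, use the inputs $0^n1^{N-n}$ and let $N\to\infty$. The
output of $Q$ is equivalent to a pair $(S_n,\tilde S_{N-n})$ of
independent sums. Let $\hat S_N\sim Q^{*N}$ be independent of $S_n$. We
claim that, for fixed $n$, the total variation distance between the laws
of
\begin{align}\label{eq:pairs}
(S_n,\tilde S_{N-n})\quad\text{and}\quad(S_n,\hat S_N-S_n)
\end{align}
tends to zero.

Let $a\neq b$ lie in the support of $Q$. Condition on the set of
summands of $S_L$ that lie in $\{a,b\}$, and on the values of the others.
Then $S_L$ is a constant plus $a-b$ times a nondegenerate binomial
variable, whose number of trials tends to infinity in probability as
$L\to\infty$. Hence a shift by $a-b$ changes the law of $S_L$ by $o(1)$
in total variation. The same is true of any fixed sum of such shifts. The
second pair in \eqref{eq:pairs} has the law of
$(S_n,\tilde S_{N-n}+\hat S_n-S_n)$, where $\hat S_n-S_n$ is a sum of $n$
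differences of support points. The claim follows by dominated
convergence.

The second pair can be generated from $S_n$ without knowing $n$.
Moreover, $S'_n$ is the number of zeros in the output of $Q'$. For a
finite-valued $U$, the information $I(U;\cdot)$ is continuous in total
variation. Therefore $Q\geln Q'$ gives $I(U;S_n)\geq I(U;S'_n)$ for every
bounded random input $n$.

If $Q\gedeg Q'$, we obtain stochastic matrices $K_N$ with
$Q^{*n}K_N\to Q'^{*n}$ in total variation for each $n$. When
$Q^{*n}(k)>0$, the rows $K_N(k,\cdot)$ are tight, since they are at most
$Q^{*n}K_N/Q^{*n}(k)$. A diagonal subsequence gives a stochastic matrix
$K$ with $Q^{*n}K=Q'^{*n}$ for all $n$.
\end{proof}

\subsection{Proofs for Arbitrary Processing and Signed Repetition}

The converse statements rest on a uniqueness lemma. A moment bound forces
an estimator to decay geometrically, and injectivity of $G$ then
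determines it.

\begin{lemma}\label{lem:unique}
Let $a\in\{1,2\}$, suppose that $Q(0)\leq Q'(0)<G(\varrho^a)$, and put
$R=G^{-1}\circ H$. Let $g$ be finitely supported. If
\begin{align*}
\E f(S_n)=\E g(S'_n),\qquad \E|f(S_n)|^a\leq\E|g(S'_n)|^a
\end{align*}
for all $n\geq0$, then $f=T_Rg$.
\end{lemma}

\begin{proof}
The hypothesis implies $\varrho>0$, so $Q(1)>0$. Choose $0<s<\varrho$
with $Q'(0)<G(s^a)$. The function $R$ is analytic near zero, has real
coefficients, and satisfies $0\leq R(0)<s$. Choose $u\in(0,1)$ so small
that $H(u)<G(s^a)$ and that $R$ is analytic with $|R|\leq s$ on
$|z|\leq u$. Cauchy's estimate gives $|T_R(k,j)|\leq s^ku^{-j}$. Also,
$\sum_kQ^{*n}(k)R^k=H^n$ uniformly on this disk. Hence
\begin{align}\label{eq:candidate}
(T_Rg)(k)=O(s^k),\qquad \E(T_Rg)(S_n)=\E g(S'_n).
\end{align}

We next show that $f(k)=O(s^k)$. The tilted law
$\tilde Q(k)=Q(k)s^{ak}/G(s^a)$ has finite mean and $\tilde Q(1)>0$. Its
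renewal sequence $w_k=\sum_n\tilde Q^{*n}(k)$ is positive, and it has a
positive limit by the renewal theorem \cite[Ch.~XIII]{feller}. Thus
$\inf_kw_k>0$. Since $|g(j)|^a\leq Au^j$ for some constant $A$,
\begin{align*}
\sum_k\frac{|f(k)|^a}{s^{ak}}\,w_k
&=\sum_n\frac{\E|f(S_n)|^a}{G(s^a)^n}\\
&\leq A\sum_n\left(\frac{H(u)}{G(s^a)}\right)^n<\infty.
\end{align*}
This proves the decay of $f$.

Put $e=f-T_Rg$ and fix $s<s'<\varrho$. For
$\phi(z)=\sum_k\phi_kz^k$ analytic on $|z|<\varrho$, define
$\Lambda(\phi)=\sum_ke(k)\phi_k$. As $e(k)=O(s^k)$, Cauchy's estimate
bounds $|\Lambda(\phi)|$ by a constant times $\max_{|z|=s'}|\phi(z)|$. By
\eqref{eq:candidate}, $\Lambda(G^n)=0$ for all $n\geq0$.

The image of $\{|z|<\varrho\}$ under $G$ is a simply connected domain. By
Runge's theorem \cite[Theorem~13.11]{rudin}, the function $(G^{-1})^k$ is
a locally uniform limit of polynomials on that domain. Therefore $z^k$ is
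a uniform limit on $|z|\leq s'$ of polynomials in $G$. It follows that
$e(k)=\Lambda(z^k)=0$.
\end{proof}

Both counterexamples use one family of polynomials. For $0<s<1$, put
$c=(1-s)/3$ and
\begin{align}\label{eq:Reta}
R_\eta(z)=s+c\,(z+z^3+z^4)+\eta\,(z-z^2).
\end{align}
Then $R_\eta(1)=1$, and the coefficient of $z^2$ is $-\eta$.

\begin{lemma}\label{lem:poly}
For all sufficiently small $\eta\geq0$ and all $k\geq2$, the coefficients
of $R_\eta^k$ in degrees $0,\ldots,4k$ are positive, and those of $z$ and
$z^2$ are at least $c^2s^k/2$. If $\eta>0$, no PGF $\tilde R$ satisfies
$G\circ\tilde R=G\circ R_\eta$ near zero.
\end{lemma}

\begin{proof}
The sums of two elements of $\{0,1,3,4\}$ cover $0,\ldots,8$, and the
sums of three cover $0,\ldots,12$. By continuity, $R_\eta^2$ and
$R_\eta^3$ have positive coefficients for small $\eta$. Every higher
power is a product of these. The coefficient of $z$ in $R_\eta^k$ is at
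least $ks^{k-1}c$. For $\eta\leq c^2/4$, that of $z^2$ is at least
\begin{align*}
\tbinom k2s^{k-2}c^2-ks^{k-1}\eta\geq ks^{k-2}c^2/4.
\end{align*}
Both exceed $c^2s^k/2$. Finally, $G$ is strictly increasing on $[0,1]$.
An identity $G\circ\tilde R=G\circ R_\eta$ would give $\tilde R=R_\eta$
on a small interval, although $R_\eta$ has a negative coefficient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deg}]
(a) Theorem~\ref{thm:run} gives a stochastic matrix with
$Q^{*n}K=Q'^{*n}$ for all $n$. The case $n=0$ gives $K(0,0)=1$, so the
case $n=1$ gives $Q(0)\leq Q'(0)$. Apply Lemma~\ref{lem:unique} with
$a=1$, $g=\mathbf 1_{\{j\}}$ and $f=K(\cdot,j)$. We obtain $K=T_R$. In
particular, $R$ is the PGF of $K(1,\cdot)$.

(b) Write $t=G(s)$ with $\varrho<s<1$. There are distinct points $w,w'$
of modulus less than $s$ with $G(w)=G(w')$. Define
\begin{align*}
e(k)=\operatorname{Re}\frac{w^k-w'^k}{w-w'}.
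\end{align*}
Then $e(0)=0$, $e(1)=1$, $e(k)=O(s^k)$, and $\E e(S_n)=0$ for every $n$.
With $R_\eta$ as in \eqref{eq:Reta}, set
\begin{align*}
K_k(z)=R_\eta(z)^k-\eta\,e(k)\,(z-z^2).
\end{align*}
We have $K_0=1$, $K_1=R_0$, and $K_k(1)=1$. By Lemma~\ref{lem:poly}, for
small $\eta>0$ all the $K_k$ have nonnegative coefficients. They are
therefore the PGFs of the rows of a stochastic matrix $K$. Near zero,
\begin{align*}
\sum_kQ^{*n}(k)K_k(z)=G(R_\eta(z))^n.
\end{align*}
Thus $Q'=QK$ has PGF $G\circ R_\eta$, satisfies $Q'(0)=t$, and obeys
$Q^{*n}K=Q'^{*n}$. Theorem~\ref{thm:run} gives $Q\gedeg Q'$, while
Lemma~\ref{lem:poly} excludes $Q\gerep Q'$.

The final assertion follows because $G(\varrho)=1$ exactly when
$\varrho=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radii}]
The function $e^{\lambda(z-1)}$ identifies precisely the points that
differ by a multiple of $2\pi i/\lambda$. Hence
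$\varrho=\min\{1,\pi/\lambda\}$. The binomial PGF is proportional to
$(z+b)^m$ with $b=(1-p)/p$. It is injective on $|z|<r$ exactly when the
open disk with center $b$ and radius $r$ is disjoint from its rotations
by the nontrivial $m$th roots of unity. Hence
$\varrho=\min\{1,b\sin(\pi/m)\}$. Now apply Theorem~\ref{thm:deg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ln}]
(a) Let $g$ be finitely supported and put $f=T_Rg$. The function
$\tilde g(j_1,\ldots,j_n)=g(j_1+\cdots+j_n)$ is also finitely supported.
Since $R^{k_1+\cdots+k_n}=R^{k_1}\cdots R^{k_n}$,
\begin{align*}
f(k_1+\cdots+k_n)=(T_R^{\otimes n}\tilde g)(k_1,\ldots,k_n).
\end{align*}
Applying \eqref{eq:square} and \eqref{eq:mean} in one coordinate at a
time gives $\E f(S_n)^2\leq\E g(S'_n)^2$ and $\E f(S_n)=\E g(S'_n)$.
Lemma~\ref{lem:variance} and Theorem~\ref{thm:run} now give $Q\geln Q'$.

(b) By Theorem~\ref{thm:run} and Lemma~\ref{lem:variance}, each finitely
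supported $g$ has a function $f$ satisfying the last two relations for
all $n$. For $g=\mathbf 1_{\{0\}}$, the case $n=0$ gives $f(0)=1$, so
$Q(0)\leq\E f(S_1)^2\leq Q'(0)$. Under \eqref{eq:hyp},
Lemma~\ref{lem:unique} with $a=2$ gives $f=T_Rg$ for every $g$. The case
$n=1$ is then \eqref{eq:mean} and \eqref{eq:square}.

(c) If $Q=\Del(d)$ and $Q\geln Q'$, then $Q'(0)\geq d$ by (b). Hence
$R=(H-d)/(1-d)$ is a PGF, and $H=G\circ R$.

Otherwise $Q(\ell)>0$ for some $\ell\geq2$. Take $R=R_\eta$ with $s=1/2$,
and define $Q'(j)=\sum_kQ(k)T_R(k,j)$. These numbers sum to one and
satisfy \eqref{eq:mean}. The right side of \eqref{eq:square} minus the
left side is $\sum_kQ(k)V_k(g)$, where
\begin{align*}
V_k(g)=(T_Rg^2)(k)-(T_Rg)(k)^2.
\end{align*}
For $k\neq1$ and small $\eta$, this is a variance by
Lemma~\ref{lem:poly}, so it is nonnegative. The quadratic form
$Q(1)V_1+Q(\ell)V_\ell$ involves only $g(0),\ldots,g(4\ell)$ and is
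unchanged when a constant is added to these values. At $\eta=0$ it is
positive definite modulo constants, since $R_0^\ell$ gives positive mass
to all these points. By continuity it remains so for small $\eta>0$. This
proves \eqref{eq:square}, which also shows that $Q'(j)\geq0$. Since
$Q'(0)=G(1/2)<1$, part (a) gives $Q\geln Q'$. Lemma~\ref{lem:poly}
excludes $Q\gerep Q'$.
\end{proof}

\subsection{Proofs for Binomial and Poisson Repetition}

Taking $g=\mathbf 1_{\{j\}}$ in \eqref{eq:square} shows that every signed
stage satisfies
\begin{align}\label{eq:entry}
Q(k)\,T_R(k,j)^2\leq Q'(j)\qquad\text{for all }k,j.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
For the listed Poisson laws, the stage $\Ber(\lambda/\lambda')$ suffices.
For the listed binomial laws, use the stage of \cite{ad}, whose PGF is
\begin{align}\label{eq:btp}
R(z)=1+\frac{e^{\lambda(z-1)/m}-1}{p}.
\end{align}

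Conversely, suppose that $Q\geln Q'=\Pois(\lambda)$.
Theorem~\ref{thm:ln}(b) gives $Q(0)\leq e^{-\lambda}$ and a signed stage
$R$. The hypothesis then forces $\varrho>0$, so $Q(1)>0$. By
\eqref{eq:entry} with $k=1$, the series $R$ defines an entire function.
Using \eqref{eq:entry} again,
\begin{align*}
\sqrt{Q(k)}\,|R(z)|^k\leq\sum_j\sqrt{Q'(j)}\,|z|^j<\infty
\end{align*}
for all $k$ and $z$. Since $R$ is nonconstant, it is unbounded. Hence
$Q(k)^{1/k}\to0$, so $G$ is entire and
\begin{align*}
G(R(z))=e^{\lambda(z-1)},\qquad z\in\mathbb C.
\end{align*}

It remains to carry out a classical factorization of the exponential
function. The function $R$ omits every zero of $G$. By Picard's theorem
\cite[Theorem~16.22]{rudin}, $G$ has at most one distinct zero.

If there is none, write $G=e^\phi$ with $\phi$ entire. Then $\phi\circ R$
is affine and nonconstant. Thus the entire function $R$ is injective, and
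hence affine. So $\phi$ is affine and $Q$ is Poisson.

If there is a zero $\zeta$ of multiplicity $m$, write
$G(z)=(z-\zeta)^me^{\phi(z)}$ and $R=\zeta+e^\psi$, with $\phi$ and
$\psi$ entire. Then $m\psi+\phi(\zeta+e^\psi)$ is affine and nonconstant.
Thus $\psi$ is injective, and hence affine. The function
$\phi(\zeta+e^\psi)$ is now both affine and periodic, so $\phi$ is
constant. Therefore $G$ is proportional to $(z-\zeta)^m$ and $Q$ is
binomial.

In both cases, the stated condition on the parameters is the inequality
$Q(0)\leq e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binbin}]
If the relation holds, Theorem~\ref{thm:ln}(b) gives the inequality and a
signed stage $R$. By \eqref{eq:entry} with $k=1$, $R$ is a polynomial.
Comparing degrees in $H=G\circ R$ shows that $m$ divides $m'$.
Conversely, under the two conditions,
$R(z)=[(1-p'+p'z)^{m'/m}-(1-p)]/p$ is a PGF with $H=G\circ R$.
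\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:staircase}]
The sequence $m(1-e^{-\lambda/m})$ increases to $\lambda$, so we may
assume $\mu<\lambda$. For $\lambda\leq0.6$ we have
$1-e^{-\lambda}\geq3\lambda/4$. Since $Q(0)\leq e^{-\lambda}$,
\begin{align*}
Q(1)\geq2(1-Q(0))-\mu>\mu/2.
\end{align*}
Hence $Q(1)>\sum_{k\geq2}kQ(k)$. In the unit disk
$|z^k-w^k|\leq k|z-w|$, so $Q$ is univalent. By
Theorem~\ref{thm:poisson} and $\mu<\lambda$, we have $Q=\Bin(m,p)$ with
$p\geq1-e^{-\lambda/m}$.

Let $P$ be the PGF of the stage before the deletions. The identity
$P(d+(1-d)z)=G(z)$ gives $P(z)=(1-\sigma+\sigma z)^m$ with
$\sigma=p/(1-d)$. The coefficient of $z^{m-1}$ is nonnegative, so
$\sigma\leq1$. Thus $d\leq1-p\leq e^{-\lambda/m}$, which gives
$m\geq m^*$. Finally,
$\mu=mp\geq m(1-e^{-\lambda/m})\geq m^*(1-e^{-\lambda/m^*})$.
\end{proof}

\subsection{Proof for Duplication and Geometric Repetition}

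\begin{proof}[Proof of Theorem~\ref{thm:dup}]
Here $Q(0)=Q'(0)$ and $Q(1)>0$. By Theorems~\ref{thm:deg}
and~\ref{thm:ln}, both orders are decided by $R=G^{-1}\circ H$. Solving
the quadratic equation gives
\begin{align*}
R=\frac{1-p}{2p}(\Phi-1),\qquad
\Phi(z)=\sqrt{\frac{1+\beta z}{1-\theta z}},
\end{align*}
where $\beta+\theta=4p(1-\theta)/(1-p)^2$. In particular,
$\beta>-\theta$. We also have
\begin{align}\label{eq:logPhi}
\ln\Phi(z)=\sum_{j\geq1}\frac{\theta^j-(-\beta)^j}{2j}\,z^j.
\end{align}
Whenever $\beta<1$, the series $R$ converges at $1$, and $R(1)=1$.

(a) If $\beta\leq\theta$, then \eqref{eq:logPhi} has nonnegative
coefficients, so $R$ is a PGF. If $\beta>\theta$, the radius of
convergence of $R$ is $1/\beta$, but $R$ is analytic at $+1/\beta$.
Pringsheim's theorem \cite[Theorem~IV.6]{fs} then shows that some
coefficient is negative. The condition $\beta\leq\theta$ is equivalent to
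$\theta\geq2p/(1+p^2)$.

For (b) and (c), only \eqref{eq:square} needs to be checked. Put
$\gamma_j=(1-\theta)\theta^{j-1}$ for $j\geq1$, and
$\Sigma=\sum_{j\geq1}r_j^2/\gamma_j$. With $f=T_Rg$, the terms at zero
cancel, and \eqref{eq:square} becomes
\begin{align}\label{eq:twopoint}
(1-p)f(1)^2+pf(2)^2\leq\|g\|_{L^2(\gamma)}^2.
\end{align}
This requires $\Sigma<\infty$, and hence $\beta\leq\sqrt\theta$.

Assume that $\beta\leq\sqrt\theta$. Then $\Phi$ is analytic in
$|z|<\theta^{-1/2}$ and continuous up to the boundary. Parseval's
identity gives
\begin{align*}
\Sigma=\frac{\theta\,(J-1)}{p(\beta+\theta)},\qquad
J=\frac1{2\pi}\int_{-\pi}^{\pi}
\frac{|1+\beta\theta^{-1/2}e^{it}|}{|1-\theta^{1/2}e^{it}|}\,dt.
\end{align*}
Since $R(1)=1$, the function $\psi(j)=r_j/\gamma_j-1$ is orthogonal to
$1$ in $L^2(\gamma)$ and has squared norm $\Sigma-1$. Using
$(1-p)f(1)+pf(2)=\langle g,1\rangle$, we can write the left side of
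\eqref{eq:twopoint} as
\begin{align*}
\langle g,1\rangle^2+\frac{1-p}{p}\langle g,\psi\rangle^2.
\end{align*}
Consequently, the less noisy relation holds if and only if
\begin{align}\label{eq:criterion}
\beta\leq\sqrt\theta\qquad\text{and}\qquad\Sigma\leq\frac1{1-p}.
\end{align}

(b) The first condition is equivalent to $\sqrt\theta\geq s$, where
$s=4p/(1+p)^2$. This proves necessity. Composing geometric stages
multiplies their parameters $1-\theta$, so it suffices to prove
sufficiency at $\theta=s^2$. There $\beta=s$, and the substitution
$x=\sin(t/2)$ gives
\begin{align*}
J&=\frac4\pi\int_0^1\frac{dx}{\sqrt{(1-s)^2+4sx^2}}\\
&=\frac4\pi\frac{\artanh\sqrt s}{\sqrt s}
=\frac{4(1+p)}{\pi}\sum_{k\geq0}\frac{p^k}{2k+1}.
\end{align*}
The last step uses $\artanh\sqrt s=2\artanh\sqrt p$. The second condition
in \eqref{eq:criterion} now reads
\begin{align*}
\frac{16}{\pi}(1-p^2)\sum_{k\geq0}\frac{p^k}{2k+1}\leq5+2p+p^2.
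\end{align*}
The power series on the left has negative coefficients from degree two
on, so it is at most $5.095\,(1+p/3-4p^2/5)$. It is therefore enough that
$0.3p+5.076p^2\geq0.095$. This holds for $p\geq1/9$.

(c) Let $\theta=\kappa p$. Then $\beta=O(p)$, so $\beta\leq\sqrt\theta$
for small $p$. By \eqref{eq:logPhi},
$|r_j|\leq\max\{|\beta|,\theta\}^j/(2p)$. Hence the terms with $j\geq3$
contribute $O(p^2)$ to $\Sigma$. Moreover, $r_1=(1-\theta)/(1-p)$ and
$r_2=(\kappa-1)p+O(p^2)$. Therefore
\begin{align*}
\Sigma&=1+(2-\kappa)p+\frac{(\kappa-1)^2}{\kappa}p+O(p^2)\\
&=1+\frac p\kappa+O(p^2).
\end{align*}
The claim follows from \eqref{eq:criterion}.
\end{proof}

\section{Proofs of the $Q+\BSC$ Channel Results}\label{sec:proofsbsc}

For a binary-input channel $B$ whose rows $B_0,B_1$ have the same
support, let $\chi(B)=\sum_yB_1(y)^2/B_0(y)-1$. If $B$ makes a random
number of copies with PGF $R$ and passes them through $\BSC(\epsilon)$,
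then conditioning on the length gives
\begin{align}\label{eq:chi}
1+\chi(B)=R\bigl(1+\chi(\epsilon)\bigr).
\end{align}
The next lemma uses the familiar decomposition of a symmetric channel
into BSCs. Comparisons in the opposite direction, with the BSC as the
noisier channel, are reviewed in \cite{grp}.

\begin{lemma}\label{lem:bms}
Suppose that an involution of the output alphabet exchanges $B_0$ and
$B_1$, and that $\chi(B)\leq\chi(\epsilon)$. Then
$\BSC(\epsilon)\geln B$.
\end{lemma}

\begin{proof}
Let $\Delta=(B_0-B_1)/(B_0+B_1)$ and $\xi=\Delta^2/(1-\Delta^2)$. Take
expectations under $(B_0+B_1)/2$, for which $\Delta$ has a symmetric law.
For $\nu=(\frac{1+t}2,\frac{1-t}2)$ with $|t|<1$, and
$v=(\frac12,-\frac12)$,
\begin{align*}
F_B(\nu,v)=\E\frac{\Delta^2}{1+t\Delta}
&=\E\frac{\Delta^2}{1-t^2\Delta^2}\\
&=\E\frac{\xi}{1+(1-t^2)\xi}.
\end{align*}
The same calculation at $t=1$ gives $\E\xi=\chi(B)/4$. For the BSC, $\xi$
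is the constant $\chi(\epsilon)/4$. The last integrand is increasing and
concave in $\xi$, so Jensen's inequality gives
$F_B(\nu,v)\leq F_{\BSC(\epsilon)}(\nu,v)$. Now apply
Lemma~\ref{lem:variance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bsc}]
Let $B$ repeat one bit according to $R$ and pass the copies through
$\BSC(\epsilon')$. By \eqref{eq:bsccond}, \eqref{eq:chi} and
Lemma~\ref{lem:bms}, we have $\BSC(\epsilon)\geln B$.

Let $V$ be the noiseless output of the $Q$-repetition channel, and let
$M$ be its length, which is independent of $U$. Passing the bits of $V$
through $\BSC(\epsilon)$ gives $Y$. Passing them through $B$ gives a list
$\tilde Z$ of $M$ words, whose concatenation $Z$ is the output of
$Q'+\BSC(\epsilon')$. Since the less noisy order tensorizes,
\begin{align*}
I(U;Z)\leq I(U;\tilde Z\mid M)\leq I(U;Y\mid M)=I(U;Y).
\end{align*}

Conversely, let $W\geln W'$ be the two channels at blocklength one. For
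$f$ and $g$ as in Lemma~\ref{lem:variance}(iii),
\begin{align*}
(\E_1g)^2=(\E_1f)^2\leq(1+\chi(W))\,\E_0g^2.
\end{align*}
Maximizing over $g$ gives $\chi(W')\leq\chi(W)$. By \eqref{eq:chi}, this
is
\begin{align}\label{eq:necessary}
H\bigl(1+\chi(\epsilon')\bigr)\leq G\bigl(1+\chi(\epsilon)\bigr).
\end{align}
If the right side is finite, then $H=G\circ R$ and the strict
monotonicity of $G$ give \eqref{eq:bsccond}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisybp}]
The derivation of \eqref{eq:necessary} did not use $H=G\circ R$. Here it
gives $e^{\lambda\chi}\leq(1+p\chi)^m$, which is the stated condition.
Conversely, this condition implies
$p\geq\lambda/m\geq1-e^{-\lambda/m}$. Thus \eqref{eq:btp} is a PGF, and
it satisfies \eqref{eq:bsccond}.

At blocklength one, the likelihood ratios of the noisy binomial channel
are at most $((1-\epsilon)/\epsilon)^m$. Every degraded channel inherits
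this bound. The likelihood ratios of the noisy Poisson channel are
unbounded, so it is not such a channel.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exchange}]
The function $\chi$ is decreasing on $(0,1/2)$. Apply
Theorem~\ref{thm:bsc} to $Q=\Del(d)$ and the stage
$\Ber(\chi(\epsilon)/\chi(\epsilon'))$. Then $Q'=\Del(d')$, and
\eqref{eq:bsccond} holds with equality.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Repetition stages account for all degradations from a repetition channel
to another exactly when the PGF of the first is injective in the unit
disk. For such channels, signed stages account for all less noisy
comparisons. These descriptions single out the binomial law in the
comparison of \cite{ad}. The less noisy order also gives capacity
inequalities where no degradation exists, both with and without
substitutions.

Two questions remain open. When \eqref{eq:hyp} fails,
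Theorem~\ref{thm:run} still reduces the less noisy order to one run, but
we have no necessary and sufficient test involving only one symbol. We
have also not characterized the requirement that $I(X;Y)\geq I(X;Z)$ for
all inputs, or the ordering of capacities themselves, and our converse
results do not apply to them. For instance, if $\lambda\leq1$ and
$m\geq2$, then Corollary~\ref{cor:binbin} shows that $\Bin(m,\lambda/m)$
is not less noisy than $\Bin(m+1,\lambda/(m+1))$. Whether its capacity is
always at least as large must be decided by a different method.

\end{document}
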